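# When Is a Coreset for $k$-Means a Coreset for Archetypal Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Archetypal analysis measures the distance of each observation to the convex hull of $k$ prototypes, whereas $k$-means measures the distance to the nearest one. It has been claimed that coresets for $k$-means therefore carry over to archetypal analysis. We ask by what factor their error can grow in this transfer. The factor is unbounded, already for two archetypes on a line. Nevertheless, a transfer theorem holds, because the squared distance to a polytope with $k$ vertices is a signed integral of $k$-means losses with the same $k$. For $n$ points in $\mathbb R^d$ and fixed $k\ge2$, the optimal factor is $\Theta(\log n)$, uniformly in $d$. It is $k^{\Theta(d)}\log n$ when $d$ lies between a large constant and $k^{0.99}$, and between $2^{\Omega(k)}\log n$ and $2^{O(k\log k)}\log n$ when $d\ge k$.

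## 1 Introduction

Archetypal analysis (Cutler and Breiman, 1994) summarizes data by a polytope with $k$ vertices, the archetypes. It is a close relative of $k$-means, with hard assignments replaced by convex weights; see Alcacer et al. (2025) for a survey.

Fitting archetypes is expensive, so it is natural to shrink the data first. Han et al. (2021) do so by dimension reduction and approximate convex hulls. Mair and Brefeld (2019) use coresets, that is, weighted subsets that preserve the objective. Coresets for $k$-means are well developed (Har-Peled and Mazumdar, 2004; Bachem et al., 2018), and it would be convenient if one stored summary served both problems.

Proposition 1 of Mair and Brefeld (2019) asserts this for every $k$-means coreset. The reason given is that the $k$-means loss dominates the archetypal loss. However, the error of a coreset is a *difference* of two sums, and an inequality between losses does not control differences. The proposition turns out to be false. This leaves a question that, to our knowledge, has not been asked: how much does a guarantee for $k$-means imply about archetypal analysis?

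Our answer has four parts: (i) an exact formula expresses the archetypal loss through $k$-means losses, so that (ii) every $k$-means coreset, however it was built, is a lightweight-coreset for archetypal analysis after multiplying its error by $k^{O(\min\{k,d\})}\log n$. Conversely, (iii) the factor $\log n$ is necessary, and (iv) so is the exponential dependence on $\min\{k,d\}$, even if the coreset is accurate for exponentially many centers. The counterexamples are adversarial reweightings. They do not bear on the performance of the sampling algorithm of Mair and Brefeld.

## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X$ consist of $n$ points in $\mathbb R^d$, repetitions allowed, with mean $\mu$ and total variance $V=\sum_{x\in\mathcal X}\|x-\mu\|^2$. For finite nonempty $Q,Y\subset\mathbb R^d$, the archetypal and $k$-means losses are

$$f_Q(x)=\min_{q\in\operatorname{conv}(Q)}\|x-q\|^2,\qquad g_Y(x)=\min_{y\in Y}\|x-y\|^2 .$$

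Their sums over $\mathcal X$ are $\phi_{\mathcal X}(Q)$ and $\psi_{\mathcal X}(Y)$. Archetypal analysis minimizes $\phi_{\mathcal X}(Q)$ over sets of $k$ points in $\operatorname{conv}(\mathcal X)$. Throughout, we write

$$r=\min\{k,d\},\qquad G_Y(x)=\|x\|^2-g_Y(x)=\max_{y\in Y}\big(2\langle x,y\rangle-\|y\|^2\big).$$

Note that $G_Y=g_{\{0\}}-g_Y$ is a difference of two $k$-means losses.

### 2.2 Coresets

For a subset $\mathcal C\subseteq\mathcal X$ with weights $w_x\ge0$, let $\phi_{\mathcal C}$ and $\psi_{\mathcal C}$ be the weighted objectives. The error of $\mathcal C$ on a function $h$ is

$$\nu(h)=\sum_{x\in\mathcal C}w_xh(x)-\sum_{x\in\mathcal X}h(x).$$

**Definition 1.** *The set $\mathcal C$ is an $(\varepsilon,K)$-coreset for $k$-means if $|\nu(g_Y)|\le\varepsilon\psi_{\mathcal X}(Y)$ whenever $|Y|\le K$. It is an $(\varepsilon,K)$-lightweight-coreset (Bachem et al., 2018) if, for all such $Y$,*

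$$|\nu(g_Y)|\le\tfrac\varepsilon2\psi_{\mathcal X}(Y)+\tfrac\varepsilon2V .$$

*The notions for archetypal analysis use $f_Q$ and $\phi$ in place of $g_Y$ and $\psi$.*

An $(\varepsilon,K)$-coreset is a $(2\varepsilon,K)$-lightweight-coreset. For archetypal analysis with $k\ge3$, compression requires the additive term: among points on a circle, a triangle can cover all but any chosen one, so a multiplicative guarantee must keep them all.

**Definition 2.** *The transfer factor $L(k,d,n)$ is the least $L$ such that, for all $\varepsilon>0$ and all data sets of $n$ points in $\mathbb R^d$, every $(\varepsilon,k)$-lightweight-coreset for $k$-means is an $(L\varepsilon,k)$-lightweight-coreset for archetypal analysis.*

## 3 Coreset Transfer

We begin with a class of simplices for which the two losses are directly related. A sequence $P=(p_0,\dots,p_m)$ with $p_0=0$ is an *orthoscheme* if the steps $u_i=p_i-p_{i-1}$ are nonzero and pairwise orthogonal. Projection onto its convex hull is an isotonic regression, and the next proof uses the classical description of that problem by level sets (Barlow et al., 1972).

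**Lemma 1.** *For every orthoscheme $P$ and every $x\in\mathbb R^d$,*

$$f_P(x)=\|x\|^2-\frac12\int_0^2G_{tP}(x)\,\frac{dt}t .$$

*Proof.* The points of $\operatorname{conv}(P)$ are $q=\sum_ia_iu_i$ with $1\ge a_1\ge\dots\ge a_m\ge0$. By orthogonality,

$$\|x\|^2-\|x-q\|^2=2\int_0^1\sum_{i:a_i>s}\big(\langle x,u_i\rangle-s\|u_i\|^2\big)\,ds .$$

The index set is an initial segment $\{1,\dots,j\}$, so the integrand equals $\langle x,p_j\rangle-s\|p_j\|^2$ for some $j\ge0$. Let $j(s)$ be the largest index maximizing this expression. It is nonincreasing in $s$, because $\|p_j\|$ increases with $j$. Taking $a_i$ to be the length of $\{s\in[0,1]:j(s)\ge i\}$ therefore attains the maximum for almost every $s$. Hence

$$\|x\|^2-f_P(x)=2\int_0^1\max_j\big(\langle x,p_j\rangle-s\|p_j\|^2\big)\,ds,$$

and the substitution $t=2s$ finishes the proof. $\square$

Polytopes can be dissected into orthoschemes if signs are allowed, an idea that goes back to Schläfli. Squared distances respect such dissections, which extends Lemma 1 to all queries.

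**Theorem 1.** *Let $|Q|\le k$ and $0\in\operatorname{conv}(Q)$. There are at most $(3k)^{2r}$ orthoschemes $P_i$, each with at most $\min\{k,d+1\}$ points, and signs $\sigma_i\in\{\pm1\}$ such that, for all $x\in\mathbb R^d$,*

$$f_Q(x)=\|x\|^2-\frac12\sum_i\sigma_i\int_0^2G_{tP_i}(x)\,\frac{dt}t .\tag{1}$$

The proof is in Appendix B. The closest representation we know is that of Wang and Sun (2005), who write continuous piecewise linear functions as signed sums of maxima of $d+1$ affine functions. Here the function is piecewise quadratic, and the maxima must be actual $k$-means losses of controlled cost.

### 3.1 Analysis

Every set $tP_i$ contains the origin, so its $k$-means cost is at most $\sum_x\|x\|^2$. The remaining obstacle is that $dt/t$ has infinite mass. Centers far outside the data can be ignored, and centers close to the origin can be magnified before applying the coreset guarantee. This leaves $O(\log n)$ scales per center.

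**Theorem 2.** *Every $(\varepsilon,k)$-lightweight-coreset for $k$-means is an $(L\varepsilon,k)$-lightweight-coreset for archetypal analysis, where*

$$L=4r\,(3k)^{2r}\ln(30n).$$

The proof is in Appendix C. The guarantee covers all queries, whether or not their convex hull contains the mean.

## 4 Lower Bounds

In the following examples, the $k$-means guarantee is multiplicative, the archetypes are data points, and the mean is one of the archetypes. Thus the usual restrictions on queries do not help. In both examples $V>0$.

**Theorem 3.** *Let $K\ge2$, $d\ge1$ and $n\ge100K^2$. There are a data set $\mathcal X$ of $n$ points on a line in $\mathbb R^d$, a $(900K/\ln n,\,K)$-coreset $\mathcal C$ for $k$-means, and a two-point query $Q\subset\mathcal X$ with $\mu\in Q$, such that*

$$|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|\ge V/(15K^3).$$

As $n$ grows, the $k$-means error tends to zero while the archetypal error remains a fixed fraction of the variance. To describe the dependence on $k$ and $d$, put

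$$\Gamma=(2k/r)^r .$$

**Theorem 4.** *Let $2\le k\le K\le\Gamma^c$, where $c=10^{-6}$, and let $n\ge\Gamma^2$. There are a data set $\mathcal X$ of $n$ points in $\mathbb R^d$, a $(\Gamma^{-1/128}/\ln n,\,K)$-coreset $\mathcal C$ for $k$-means, and a query $Q\subset\mathcal X$ with $|Q|\le k$ and $\mu\in Q$, such that*

$$|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|\ge K^{-1000}\,V .$$

The proofs are in Appendices D and E. The constants are not optimized, and Theorem 4 is meant asymptotically. For $d\ge k$ we have $\Gamma=2^k$. A summary can then have exponentially small error for $k$-means and inverse polynomial error for $k$ archetypes. The ratio of the errors stays exponential even for $K=2^{ck}$ centers.

**Corollary 1.** *For fixed $k\ge2$, we have $L(k,d,n)=\Theta(\log n)$, uniformly in $d$. Moreover, there is an absolute constant $r_0$ such that, for $r\ge r_0$ and $n\ge\Gamma^2$,*

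$$\tfrac12\,(2k/r)^{r/150}\ln n\;\le\;L(k,d,n)\;\le\;4r\,(3k)^{2r}\ln(30n).$$

*In particular, for such $n$ we have $L(k,d,n)=k^{\Theta(d)}\log n$ when $r_0\le d\le k^{0.99}$.*

*Proof.* The upper bounds are Theorem 2. If $\mu\in Q$, then $\phi_{\mathcal X}(Q)\le V$, so an $(\varepsilon,k)$-coreset for $k$-means has archetypal error at most $2L\varepsilon V$ on $Q$. Theorem 3 with $K=k$ gives $L\ge\ln n/(27000k^4)$ for $n\ge100k^2$. Since $2k/r\ge2$, we have $k\le(2k/r)^{\log_2r}\le\Gamma^c$ for large $r$. Theorem 4 with $K=k$ then gives $L\ge\frac12\Gamma^{1/128-1/1000}\ln n$. $\square$

## 5 Conclusion

Coresets for $k$-means do control archetypal analysis, through a signed integral formula. The transfer costs a logarithm in the number of points and an exponential in $\min\{k,d\}$, and both costs are unavoidable. Efficient coresets for many archetypes in high dimension therefore need an analysis that uses more than the $k$-means guarantee. For $d\ge k$, we have not determined where between $k$ and $k\log k$ the true exponent lies.

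---

# Supplementary Material

## A Preliminaries

Write $[W]$ for the indicator function of $\operatorname{conv}(W)$. We use the existence of the Euler characteristic (Klain and Rota, 1997, Chapter 5): on the span of the indicators of compact convex subsets of $\mathbb R^d$, there is a linear functional $\chi$ that equals $1$ on the indicator of every nonempty such set.

**Lemma 2.** *If $[Q]=\sum_i\sigma_i[P_i]$ for finite nonempty sets, then $\sum_i\sigma_i=1$ and $f_Q=\sum_i\sigma_if_{P_i}$.*

*Proof.* Applying $\chi$ gives the first claim. Multiplying by the indicator of the closed ball of radius $\sqrt s$ around $x$ before applying $\chi$ gives

$$\mathbf 1\{f_Q(x)\le s\}=\sum_i\sigma_i\mathbf 1\{f_{P_i}(x)\le s\}.$$

Subtract this from $1=\sum_i\sigma_i$ and integrate over $s\ge0$. $\square$

## B Proof of Theorem 1

By Lemmas 1 and 2, it suffices to write $[Q]$ as a signed sum of at most $(3k)^{2r}$ indicators of orthoschemes in the affine hull of $Q$. That hull has dimension at most $\min\{k-1,d\}$, which bounds the number of points in each orthoscheme.

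**Reduction to simplices.** The case $Q=\{0\}$ is trivial. Otherwise, triangulate the relative boundary of $\operatorname{conv}(Q)$ using its vertices, and cone from $0$ over the facets that miss $0$. This gives a triangulation in which every maximal simplex has the vertex $0$. Identifying simplices with their vertex sets, we have

$$[Q]=\sum_{F\ni0}\ \sum_{0\in E\subseteq F}(-1)^{|F|-|E|}[E].$$

Indeed, the inner sum indicates the points of $\operatorname{conv}(F)$ whose barycentric coordinates are positive at all vertices other than $0$. These sets partition $\operatorname{conv}(Q)$. The number of terms is at most $\sum_{j\le r}\binom kj2^j\le(3k)^r$.

**Reduction to orthoschemes.** Call an affinely independent sequence $(p_0,\dots,p_j;v_1,\dots,v_m)$ with $p_0=0$ a *partial orthoscheme with $m$ free points* if, for each $1\le i\le j$, the step $p_i-p_{i-1}$ is orthogonal to $w-p_i$ for every later point $w$. Each simplex $E$ above is one, with $j=0$ and $m\le r$. We show by induction that its indicator is a signed sum of at most $3^mm!\le(3k)^r$ orthoschemes. For $m=0$ it is itself an orthoscheme.

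For $m\ge1$, we compare the two triangulations of a circuit (Lawson, 1986). Let $p=\sum_i\lambda_iv_i$, with $\sum_i\lambda_i=1$, be the projection of $p_j$ onto the affine hull of the free points. Let $W$ be the labeled family obtained by inserting $p$ after $p_j$. Up to scale, its only affine dependence is $p-\sum_i\lambda_iv_i=0$. Let $A_+\ni p$ and $A_-$ be the labels with positive and negative coefficient. For either choice $A\in\{A_+,A_-\}$,

$$[W]=\sum_{\emptyset\ne S\subseteq A}(-1)^{|S|+1}[W\setminus S].\tag{2}$$

To see this, take $x\in\operatorname{conv}(W)$. Its convex coefficient vectors form a possibly degenerate segment parallel to the dependence. Exactly one of them, an endpoint, vanishes somewhere on $A$. Let $Z\ne\emptyset$ be its set of zeros in $A$. For nonempty $S\subseteq A$, we have $x\in\operatorname{conv}(W\setminus S)$ if and only if $S\subseteq Z$. So the sum in (2) equals $1$ at $x$. Outside $\operatorname{conv}(W)$, both sides vanish.

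Equate the two versions of (2). The term $S=\{p\}$ is the given simplex. Every other $S$ contains some $s\ge1$ free points, and possibly $p$. Then $W\setminus S$ is affinely independent, and it is a partial orthoscheme with $m-s$ free points, where $p$ serves as $p_{j+1}$ if it is retained. The total number of orthoschemes is at most

$$2\sum_{s=1}^m\binom ms3^{m-s}(m-s)!\le2(e^{1/3}-1)\,3^mm!\le3^mm! .\qquad\square$$

## C Proof of Theorem 2

Fix $Q$, and move the origin to the point of $\operatorname{conv}(Q)$ nearest to $\mu$. Since $f_Q$ is convex,

$$U:=\sum_{x\in\mathcal X}\|x\|^2=V+nf_Q(\mu)\le V+\phi_{\mathcal X}(Q).\tag{3}$$

If $U=0$, there is no error. Otherwise rescale so that $U=n$, and put $\eta=\varepsilon n$. All data points now have norm at most $\sqrt n$.

**Queries with a center in the unit ball.** If $|Y|\le k$ and $Y$ has a point of norm at most $1$, then $\psi_{\mathcal X}(Y)\le4n$. The coreset guarantee gives $|\nu(g_Y)|\le\frac52\eta$. It also gives $|\nu(\|\cdot\|^2)|\le\eta$, so

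$$|\nu(G_Y)|\le4\eta .\tag{4}$$

For a unit vector $u$, we have $G_{\{\pm u\}}=\pm2\langle\cdot,u\rangle-1$. Adding and subtracting yields

$$|\nu(1)|\le4\eta,\qquad|\nu(\langle\cdot,u\rangle)|\le2\eta .\tag{5}$$

**Small orthoschemes.** Let $Y$ be an orthoscheme with at most $k$ points whose last point $2e$ has norm $\rho\in(0,1]$. By Thales' theorem, $Y$ lies on the sphere of radius $\rho/2$ around $e$. The magnified set $Y'=e+(Y-e)/\rho$ lies on the sphere of radius $1/2$ around $e$, and hence in the unit ball. Expanding squared distances around $e$ gives

$$G_Y(x)=\rho\,G_{Y'}(x)+2(1-\rho)\langle x,e\rangle+\tfrac14\rho(1-\rho)^2 .$$

By (4) and (5),

$$|\nu(G_Y)|\le7\rho\eta .\tag{6}$$

**Integration over scales.** Let $P=(p_0,\dots,p_m)$ be an orthoscheme from Theorem 1, so $m\le r$. A center of norm greater than $2\sqrt n$ is farther from every data point than the center $0$. Deleting such centers from $tP$ does not change $\nu(G_{tP})$, and leaves an initial segment $(tp_0,\dots,tp_j)$. If $j=0$, the error is zero. Otherwise it is at most $7\eta\min\{t\|p_j\|,1\}$, by (4) and (6). Summing over the possible values of $j$,

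$$\int_0^2|\nu(G_{tP})|\,\frac{dt}t\le7\eta r\int_0^{2\sqrt n}\min\{\rho,1\}\,\frac{d\rho}\rho\le\frac72\,\eta r\ln(30n).$$

Finally, (1) and (3) give

$$|\nu(f_Q)|\le\eta+\tfrac74\,r(3k)^{2r}\ln(30n)\,\eta\le\tfrac12L\varepsilon U\le\tfrac12L\varepsilon\big(\phi_{\mathcal X}(Q)+V\big).\qquad\square$$

## D Proof of Theorem 3

Both lower bounds repeat one pattern of weight changes at many scales. The archetypal errors add up over all scales, while each $k$-means center is sensitive to only a few of them.

**Lemma 3.** *Let $K\ge2$ and $R\ge1$. Let $\mathcal B=-\mathcal B$ be a finite multiset in $\mathbb Z^d$ in which no location carries more than a $1/(2K)$ fraction of the elements. Let $0\in Q_0$ and $|Q_0|\le K$, and let all points of $\mathcal B$ and $Q_0$ have norm at most $R$. Assign numbers $\tau_x\in[-1,1]$ to the elements of $\mathcal B$, and put $T(h)=|\mathcal B|^{-1}\sum_{x\in\mathcal B}\tau_xh(x)$. Suppose that*

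*(a) $T$ vanishes on polynomials of degree at most two;*

*(b) $|T(h)|\le\alpha$ for every maximum $h$ of at most $K$ affine functions with gradients of norm at most $1$;*

*(c) $T(f_{\lambda Q_0})\ge\theta>0$ for every $\lambda\ge1$.*

*Then, for every $n\ge16|\mathcal B|^2$, there are a data set $\mathcal X$ of $n$ points with mean $0$, a $(1300\,\alpha KR/\ln n,\,K)$-coreset for $k$-means with $O(|\mathcal B|\log n)$ points, and a dilate $Q\subset\mathcal X$ of $Q_0$ with $\nu(f_Q)\ge\theta V/(2R^2)$.*

*Proof.* Put $J=\lfloor\frac16\log_2n\rfloor$, $M=J4^J|\mathcal B|$ and $Q=2^JQ_0$. Since $|\mathcal B|\ge2K\ge4$, we have $J\ge\max\{1,\frac19\ln n\}$. Also $M\le8^J|\mathcal B|\le n/4$.

For each level $j=0,\dots,J-1$, the data set contains $4^{J-j}$ copies of $2^j\mathcal B$. It also contains $Q$ and $-Q$. These are at most $3M$ points. We fill up to $n$ with at least $M$ copies of the origin. Then $\mu=0$ and

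$$V\le MR^2+2K4^JR^2\le2MR^2 .$$

The coreset replaces the level-$j$ copies of $2^jx$ by one point of weight $4^{J-j}(1+\tau_x)$. All other points keep their multiplicity as weight. Thus

$$\nu(h)=\frac MJ\sum_{j=0}^{J-1}T\big(x\mapsto4^{-j}h(2^jx)\big).\tag{7}$$

Since $4^{-j}f_Q(2^jx)=f_{2^{J-j}Q_0}(x)$, condition (c) gives $\nu(f_Q)\ge M\theta\ge\theta V/(2R^2)$.

Now let $|Y|\le K$ and $\rho=\min_{y\in Y}\|y\|$. Let $Y_j$ contain the centers that are nearest to some point of $2^j\mathcal B$. By (a) and (b), the $j$th summand of (7) for $h=g_Y$ has absolute value at most $2\alpha\,2^{-j}\max_{y\in Y_j}\|y\|$. Every $y\in Y_j$ satisfies $\|y\|\le\rho+2^{j+1}R$, so $\|y\|\le2\rho$ or $2^{-j}\|y\|\le4R$. Summing one geometric series for the first case and one per center for the second,

$$|\nu(g_Y)|\le\frac MJ\,2\alpha(4\rho+8KR)\le\frac{16\,\alpha KR}J\,M(1+\rho).$$

Distinct locations at level $j$ are at least $2^j$ apart, so at most $K$ of them are closer than $2^{j-1}$ to $Y$. At least half of the points of that level therefore have loss at least $4^{j-1}$. Together with the copies of the origin, this gives

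$$\psi_{\mathcal X}(Y)\ge M\big(\tfrac18+\rho^2\big)\ge\tfrac19M(1+\rho).$$

The relative error is at most $144\,\alpha KR/J\le1300\,\alpha KR/\ln n$. $\square$

*Proof of Theorem 3.* On the first coordinate axis, take $\mathcal B=\{-K,\dots,K\}$, $Q_0=\{-2,0\}$ and $R=K$. Let $\tau$ take the values $-\frac13,1,-1,\frac13$ at $-2,-1,0,1$, and zero elsewhere. Then $T$ is a multiple of a third difference. Conditions (a)–(c) hold with $\alpha=4/(3|\mathcal B|)$ and $\theta=1/(3|\mathcal B|)$. Apply Lemma 3, using $2K\le|\mathcal B|\le\frac52K$. $\square$

## E Proof of Theorem 4

We build a pattern that oscillates along a paraboloid. A polytope with $k$ vertices can follow the paraboloid on a very fine grid, while a maximum of $K$ affine functions is almost uncorrelated with the oscillation.

**Parameters.** From $k\le\Gamma^c\le k^{2cr}$ we get $K\ge k\ge r\ge1/(2c)$. Let $b=2\lfloor k/r\rfloor$, so that $\sqrt{2k/r}\le b\le2k/r\le K$. Let $N=b^m$ be the smallest power of $b$ that is at least $K^{32}$, and put $D=\lfloor r/(4m)\rfloor$. Since $N\le K^{33}\le b^{66cr}$, we have $m\le66cr$. Consequently,

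$$D\ge200,\qquad r/8\le mD\le r/4,\qquad\Gamma^{1/16}\le N^D\le\Gamma^{1/4}.\tag{8}$$

The first lemma is a base-$b$ version of the sawtooth representation of squares (Yarotsky, 2017) and of its linear programming relaxation (Beach et al., 2022). A related folding construction is due to Ben-Tal and Nemirovski (2001).

**Lemma 4.** *There are a matrix $A$ with $2mD$ rows and $mD(b+1)$ columns of norm at most $2$, a vector $\kappa$ with entries in $[0,N^2]$, and an affine map $v$, where $v(z)$ lists $z_1/N,\dots,z_D/N$ and fixed zeros and ones, such that for every $z\in\{0,\dots,N\}^D$,*

$$\|z\|^2\le\kappa^\top a+5N^2\|Aa-v(z)\|_1\qquad\text{for all }a\ge0.\tag{9}$$

*Moreover, some $a\ge0$ with $\|a\|_1=mD$ satisfies $Aa=v(z)$ and $\kappa^\top a=\|z\|^2$.*

*Proof.* It suffices to treat one coordinate and take a direct sum. Use variables $a_{ij}$ for $1\le i\le m$ and $0\le j\le b$. Put $\pi_{ij}=j\bmod2$ for $i<m$, $\pi_{mj}=0$, and $\kappa_{ij}=N^2b^{-2i}(j^2-\pi_{ij})$. The entries of $Aa-v(z)$ are

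$$e_i=\sum_ja_{ij}-1,\qquad e_i'=\sum_j\frac jb\,a_{ij}-\sum_j\pi_{i-1,j}\,a_{i-1,j},$$

where for $i=1$ the last sum is replaced by $z/N$.

Normalize $(a_{ij})_j$ to a probability distribution, chosen arbitrarily if all entries vanish. This moves it by $|e_i|$ in $\ell_1$. Write $\mathbb E_i$ for its expectation, and put $u_i=\mathbb E_i[j/b]$, $y_i=\mathbb E_i[\pi_{ij}]$, $y_0=z/N$ and $e_0=0$. Then $u_i,y_i\in[0,1]$ and

$$|u_i-y_{i-1}|\le|e_i'|+|e_i|+|e_{i-1}| .$$

The map $j\mapsto\pi_{ij}$ is $1$-Lipschitz, so it does not increase variance: $y_i-y_i^2\le\mathbb E_i[j^2]-b^2u_i^2$. Therefore

$$y_{i-1}^2\le b^{-2}\big(\mathbb E_i[j^2-\pi_{ij}]+y_i^2\big)+2|u_i-y_{i-1}| .\tag{10}$$

Multiply by $N^2b^{-2(i-1)}$ and sum over $i$, using $y_m=0$. Since $\mathbb E_i[\kappa_{ij}]\le\sum_j\kappa_{ij}a_{ij}+N^2|e_i|$, we obtain (9).

For equality, successively let $(a_{ij})_j$ be the distribution with mean $by_{i-1}$ supported on at most two consecutive integers. All residuals vanish. For $i<m$, its variance is $y_i-y_i^2$, and inductively $y_i\in b^{i-m}\mathbb Z$. For $i=m$, the mean is an integer and the variance is zero. So (10) is tight for every $i$. $\square$

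Let $\xi,\zeta$ be independent and uniform on $I=\{0,\dots,N/2-1\}^D$, and put $z=\xi+\zeta$ and $\omega=e^{2\pi\mathrm i/N}$. The next lemma applies the inner-product discrepancy method for threshold circuits (Hajnal et al., 1993). Safran et al. (2024) also use inner products to prove lower bounds for real-valued functions.

**Lemma 5.** *If $\Pi\subseteq\mathbb R^D$ is defined by at most $K$ non-strict affine inequalities, then*

$$\big|\mathbb E\,\omega^{\|z\|^2}\mathbf 1_\Pi(z)\big|\le N^{-D/4}.$$

*Proof.* Up to unit factors in rows and columns, $(\omega^{\|\xi+\zeta\|^2})_{\xi,\zeta}$ is the Fourier matrix of $\mathbb Z_{N/2}^D$. Its operator norm is $|I|^{1/2}$. Call $\bigcup_iE_i\times F_i\subseteq I\times I$ a *block set* if the $E_i$ are pairwise disjoint and so are the $F_i$. The sum of the matrix over a block set has modulus at most

$$|I|^{1/2}\sum_i\sqrt{|E_i||F_i|}\le|I|^{3/2}.$$

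A block set thus contributes at most $|I|^{-1/2}$ to the expectation. Intersections of block sets are block sets.

An open or closed halfspace condition on $\xi+\zeta$ compares a number depending on $\xi$ with one depending on $\zeta$. Replace these $2|I|$ numbers by their ranks, breaking ties according to the type of inequality. The condition becomes a strict comparison of two integers with at most $D\log_2N\le K^2$ bits. Splitting by the first differing bit partitions it into at most $K^2$ block sets, whose blocks are indexed by the common prefix.

The polytope $\Pi\cap[0,N]^D$ is defined by at most $3K$ inequalities, so it has at most $(3K)^D$ maximal chains of nonempty faces. Its barycentric subdivision partitions it into at most $2^{D+1}(3K)^D$ relatively open simplices. Each of these is an intersection of at most $2D+1$ open or closed halfspaces. The expectation therefore has modulus at most

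$$2^{D+1}(3K)^DK^{2(2D+1)}(2/N)^{D/2}\le K^{8D}N^{-D/2}\le N^{-D/4}.\qquad\square$$

**The pattern.** Put $S=N^3$ and, for integers $-2\le s\le S-3$,

$$x(z,s)=\big(N^8v(z),\,s\big)\in\mathbb Z^{2mD+1}\subseteq\mathbb Z^d .$$

Let $\mathcal B$ contain $\pm x(\xi+\zeta,s)$ for every triple $(\xi,\zeta,s)$. Then $|\mathcal B|=2|I|^2S$, and each location occurs at most $2|I|\le|\mathcal B|/(2K)$ times. Define

$$T(h)=\frac1{16S}\operatorname{Re}\,\mathbb E\sum_{s=-2}^{S-6}\omega^{\|z\|^2-s-1}\sum_{l=0}^3(-1)^l\binom3l\,h\big(x(z,s+l)\big).$$

Each element of $\mathcal B$ receives a coefficient of modulus at most $8/(16S|I|^2)=1/|\mathcal B|$. So $T$ has the form required in Lemma 3. The inner sum is a third difference along a line, which gives (a).

Let $Q_0$ consist of the origin, the point $2S(0,1)$, and the points $2S(N^8A_i,\kappa_i)$ for all columns $A_i$ of $A$. By (8),

$$|Q_0|\le mD(b+1)+2\le\tfrac34k+2\le k .$$

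All points of $\mathcal B$ and $Q_0$ have norm at most $R=N^{12}$.

**Condition (b).** By (a), we may assume $h(0)=0$, so $|h|\le R$ on $\mathcal B$. There we have $h=R-\int_{-R}^R\mathbf 1\{h\le t\}\,dt$. For fixed $s$ and $t$, the condition $h(x(z,s))\le t$ consists of at most $K$ affine inequalities in $z$. Lemma 5 gives

$$\big|\mathbb E\,\omega^{\|z\|^2}h(x(z,s))\big|\le3RN^{-D/4}.$$

Hence (b) holds with $\alpha=2RN^{-D/4}$.

**Condition (c).** Let $\lambda\ge1$ and $\Delta=\max\{\|z\|^2-s,0\}$. Note that $\|z\|^2\le DN^2\le S-6$, so $\Delta\le S$. By Lemma 4, the point $(N^8v(z),\,s+\Delta)$ is a nonnegative combination of $(0,1)$ and the vectors $(N^8A_i,\kappa_i)$, with coefficients summing to at most $mD+S\le2S$. It lies in $\operatorname{conv}(\lambda Q_0)$, so $f_{\lambda Q_0}(x(z,s))\le\Delta^2$.

Conversely, every $q\in\operatorname{conv}(\lambda Q_0)$ has the form $(N^8Aa,\,\kappa^\top a+a_0)$ with $a,a_0\ge0$. Write $q-x(z,s)=(e,\delta)$. Since $5\sqrt{2mD}\le N$, inequality (9) and Cauchy–Schwarz give

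$$\|z\|^2-s\le\delta+N^{-5}\|e\|\le\sqrt{1+N^{-10}}\;\|q-x(z,s)\| .$$

Together, these bounds show that

$$\Delta^2-N^{-4}\le f_{\lambda Q_0}(x(z,s))\le\Delta^2 .$$

Applied to $\Delta^2$, the third difference in $T$ equals $1$ at $s=\|z\|^2-1$ and at $s=\|z\|^2-2$, and vanishes for all other $s$. Therefore

$$T(f_{\lambda Q_0})\ge\frac{1+\cos(2\pi/N)}{16N^3}-N^{-4}\ge N^{-4}=:\theta .$$

**Conclusion.** By (8), $16|\mathcal B|^2\le N^{8D}\le\Gamma^2\le n$, so Lemma 3 applies. The resulting coreset has relative $k$-means error at most

$$\frac{2600\,KN^{24-D/4}}{\ln n}\le\frac{N^{-D/8}}{\ln n}\le\frac{\Gamma^{-1/128}}{\ln n}.$$

Its archetypal error is at least $\theta V/(2R^2)=\frac12N^{-28}V\ge K^{-1000}V$. $\square$
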